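# Kernel Observability by Descent: A Short Proof of a Corrected Shadedness Criterion for Real Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of recovering the $M$ weights of a linearly evolving kernel model from a few sensors. For real nonzero eigenvalues with one Jordan block each, Kingravi, Maske and Chowdhary state that a shaded kernel matrix with nonzero column sums permits recovery from any $M$ sampling times. This statement is false as printed, already for $M=2$. We prove a corrected version. Suppose that the eigenvalues are real and nonzero, and that either they share a sign or the $M$ times are consecutive. Then recovery is possible exactly when the kernel matrix annihilates no eigenvector. The proof is one induction, and the only result it quotes is the Cayley–Hamilton theorem. For real nonzero spectra containing both signs, we also show that a set of exactly $M$ times gives this criterion for every such system if and only if its successive gaps are odd.

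## 1 Introduction

Kernel models reduce the monitoring of a field that varies in space and time to the estimation of a finite vector of weights. When the weights evolve linearly, sensor placement becomes a question of observability. Kingravi, Maske and Chowdhary developed this approach in [1, 2]. The main result of [1], Proposition 2.1, offers a sufficient condition called *shadedness*, which asks that the kernel matrix have no zero column. It allows arbitrary sampling times.

That proposition cannot be proved as printed, for two reasons. First, shadedness has to be tested in the Jordan basis of the dynamics, not in the basis of kernel atoms. Second, arbitrary sampling times can fail when eigenvalues of both signs are present. We give a counterexample of each kind, and we prove the statement with these two defects repaired.

The repaired statement follows from classical results. For consecutive times it is the eigenvector test of Popov, Belevitch and Hautus [3]. Aldroubi, Cabrelli, Molter and Tang give a version in Jordan coordinates [4, Theorem 2.6]. For arbitrary times and positive eigenvalues, the shortest earlier argument we know has three stages:

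1. Use the Jordan form to write each output as an exponential polynomial in a real time variable.
2. Bound its zeros by an induction with Rolle's theorem [5, Part V], so that an output with $M$ zeros vanishes identically.
3. Apply the eigenvector test.

Observability from irregular samples is studied along these lines in [6, 7].

Our contribution is to replace the three stages by a single descent. Multiplying a state by $A-\lambda I$ moves it one step toward an eigenvector, and the same multiplication costs its output at most one sign alternation. An undetected state starts with $M$ alternations and reaches an eigenvector in fewer than $M$ steps. A detected eigenvector, however, has no alternation. This proof needs no Jordan form, solution formula, calculus or Vandermonde matrix. It does not invoke the eigenvector test, and repeated eigenvalues require no extra work.

The individual devices are old. Reaching an eigenvector by applying linear factors is familiar from Axler [8]. The step on alternations is a discrete Rolle principle, as in Hartman [9] and in Gorbachev, Ivanov and Tikhonov [10]. Letting zeros count as either sign is the convention of Gantmacher and Krein [11]. The odd-gap condition in our supplementary result corresponds to Passow's parity condition for Chebyshev systems of monomials [12]. None of these works is used in the proofs.

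Section 2.1 fixes the model and states the claim of [1]. Section 2.2 contains the main proof and its consequences. Section 3 gives the counterexamples and treats Gaussian sensors, and Section 4 concludes.

## 2 Kernel Observability

This section identifies the correct hypothesis on the sensors and then proves the observability results.

### 2.1 Problem Formulation

Fix a kernel $k$ on a domain $\Omega$, centers $c_1,\dots,c_M$ and sensors $x_1,\dots,x_N$. Without noise, the weights evolve by $w_{t+1}=Aw_t$ with $A\in\mathbb R^{M\times M}$. The sensors report $Kw_t$, where $K_{ij}=k(x_i,c_j)$. Let $\Upsilon=\{t_1<\dots<t_L\}$ be a set of nonnegative integers. The reports at these times determine $w_0$ precisely when

$$
\mathcal O_\Upsilon=\begin{bmatrix}KA^{t_1}\\ \vdots\\ KA^{t_L}\end{bmatrix}
$$

has rank $M$.

**Standing assumption.** As in [1], the eigenvalues $\lambda_1,\dots,\lambda_M$ of $A$, listed with algebraic multiplicity, are real and nonzero.

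For comparison with [1], let $A=P\Lambda P^{-1}$ be a Jordan decomposition. Proposition 2.1 of [1] asserts that $\operatorname{rank}\mathcal O_\Upsilon=M$ under three conditions:

- No two Jordan blocks share an eigenvalue.
- $K$ is shaded and its column sums are nonzero.
- $L\ge M$.

Section 3.1 refutes this assertion. We replace the condition on $K$ by the following one.

**Definition 2.1 (Modally Shaded Matrix).** The matrix $K$ is *modally shaded* for $A$ if $Kv\ne0$ for every eigenvector $v$ of $A$.

This is the condition of [3]. No weaker hypothesis can suffice, because $Av=\lambda v$ and $Kv=0$ give $KA^tv=0$ for all $t$.

If no two Jordan blocks share an eigenvalue, every eigenvector is a multiple of a column of $P$. In that case $K$ is modally shaded whenever $KP$ is shaded. In particular, the hypotheses of [1] imply ours when $A=\Lambda$, and the condition on column sums is not needed.

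### 2.2 Theoretical Results

Proposition 2.1 is the main result. Propositions 2.2 and 2.3 are the counterparts of the two sensor counts in [1]. Proposition 2.4 determines how far the restriction on the times can be relaxed when $L=M$.

**Definition 2.2 (Alternations).** A real sequence $y(0),y(1),\dots$ *has $n$ alternations* if there are times $s_0<\dots<s_n$ and a sign $\varepsilon=\pm1$ such that

$$
\varepsilon(-1)^j\,y(s_j)\ge0\qquad(j=0,\dots,n).
$$

A zero may serve as either sign. A strictly positive or strictly negative sequence does not have even one alternation.

**Proposition 2.1.** *Let $A$ have real nonzero eigenvalues, and suppose that either*

*(a) $\Upsilon$ contains $M$ consecutive times, or*

*(b) the eigenvalues all have the same sign and $|\Upsilon|\ge M$.*

*Then $\operatorname{rank}\mathcal O_\Upsilon=M$ if and only if $K$ is modally shaded.*

*Proof.* Necessity was shown above, so let $K$ be modally shaded. In case (b) we may assume that all $\lambda_i>0$, since replacing $A$ by $-A$ only changes the signs of some rows of $\mathcal O_\Upsilon$.

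Suppose that $\mathcal O_\Upsilon v_0=0$ with $v_0\neq0$, and put $v_i=(A-\lambda_iI)v_{i-1}$. By Cayley–Hamilton, $v_M=0$. The last nonzero vector $v_r$ therefore has $r<M$ and is an eigenvector for $\lambda_{r+1}$. Choose a row $h$ of $K$ with $hv_r\ne0$, and set $y_i(t)=hA^tv_i$. Then $y_0$ vanishes on $\Upsilon$, and

$$
y_i(t)=y_{i-1}(t+1)-\lambda_i\,y_{i-1}(t),\qquad y_r(t)=\lambda_{r+1}^{\,t}\,hv_r\ne0. \tag{1}
$$

In case (a), the first identity shows that $y_i$ has $M-i$ consecutive zeros. Thus $y_r$ has a zero, contradicting (1).

In case (b), $y_0$ has $M$ alternations: take $M$ of its zeros and one later time, and choose $\varepsilon$ to suit that last time. Suppose that $y_{i-1}$ has $n\ge1$ alternations, at times $s_0<\dots<s_n$ with sign $\varepsilon$. Telescoping gives, for $j=1,\dots,n$,

$$
\varepsilon(-1)^j\sum_{s_{j-1}\le t<s_j}\frac{y_i(t)}{\lambda_i^{t+1}}
=\varepsilon(-1)^j\left(\frac{y_{i-1}(s_j)}{\lambda_i^{s_j}}-\frac{y_{i-1}(s_{j-1})}{\lambda_i^{s_{j-1}}}\right)\ge0. \tag{2}
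$$

Each interval $[s_{j-1},s_j)$ therefore contains a time $t$ with $\varepsilon(-1)^jy_i(t)\ge0$, so $y_i$ has $n-1$ alternations. It follows that $y_r$ has $M-r\ge1$ alternations. But by (1), $y_r$ is strictly positive or strictly negative, a contradiction. $\square$

Multiplicities played no role in this proof, so the sensor counts follow at once. Let $l$ be the *cyclic index* of $A$, that is, the largest dimension of an eigenspace.

**Proposition 2.2.** *Under the standing assumption, if $N<l$, then $\operatorname{rank}\mathcal O_\Upsilon<M$ for every kernel and every $\Upsilon$.*

*Proof.* A matrix with fewer than $l$ rows annihilates a nonzero vector in any $l$-dimensional eigenspace. That vector lies in $\ker\mathcal O_\Upsilon$. $\square$

The next result is Proposition 2.3 of [1] with $KP$ in place of $K$ and with the restriction on the times. Unlike that proposition, it allows Jordan blocks of any size.

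**Proposition 2.3.** *Let $A$ and $\Upsilon$ be as in Proposition 2.1. If every $l$ columns of $KP$ are linearly independent, then $\operatorname{rank}\mathcal O_\Upsilon=M$.*

*Proof.* An eigenvector is a nontrivial combination of at most $l$ columns of $P$. Hence $K$ is modally shaded, and Proposition 2.1 applies. $\square$

Transposition gives the corresponding statement for actuators. Let $A$ and $\Upsilon$ be as in Proposition 2.1, and let $B$ be an input matrix. Then $[A^{t_1}B\ \cdots\ A^{t_L}B]$ has rank $M$ if and only if $B^T$ is modally shaded for $A^T$.

It remains to see what survives of the claim in [1] when the signs are mixed and the times are not consecutive. For exactly $M$ times, the same descent gives the answer.

**Proposition 2.4.** *Let $p,q\ge1$, let $M=p+q$, and let $\Upsilon=\{t_1<\dots<t_M\}$. The following are equivalent.*

*(i) Every gap $t_{j+1}-t_j$ is odd.*

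*(ii) $\operatorname{rank}\mathcal O_\Upsilon=M$ for every $A$ with $p$ positive and $q$ negative eigenvalues, counted with multiplicity, and every modally shaded $K$.*

*Proof.* We first record a consequence of the descent.

> $(*)$ Suppose that $v_0$ is annihilated by a product of $n$ factors $A-\lambda_iI$ with all $\lambda_i>0$. Then, for any row $h$, the sequence $hA^tv_0$ is identically zero or has at most $n-1$ alternations.

To see this, define the $y_i$ as before, so that $y_n\equiv0$. If $y_0\not\equiv0$, the last $y_r$ that is not identically zero is a geometric sequence with positive ratio. It has no alternation. By (2), each of the $r\le n-1$ steps loses at most one alternation, which proves $(*)$.

Assume (i), and suppose that $\mathcal O_\Upsilon w=0$ with $w\ne0$. Write $w=w_++w_-$, where $w_+$ and $w_-$ lie in the sums of the generalized eigenspaces for the positive and the negative eigenvalues. Replacing $A$ by $-A$ and exchanging $p$ and $q$ if necessary, assume that $w_+\ne0$.

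As before, some polynomial in $A$ maps $w_+$ to an eigenvector. Hence $f(t)=hA^tw_+$ is not identically zero for some row $h$ of $K$. Put $g(t)=h(-A)^tw_-$, so that

$$
f(t)+(-1)^tg(t)=0\qquad(t\in\Upsilon).
$$

By $(*)$, $f$ has at most $p-1$ alternations, so it cannot vanish throughout $\Upsilon$. Thus $g\not\equiv0$, and $(*)$ applied to $-A$ shows that $g$ has at most $q-1$ alternations.

Choose signs $\alpha_j=\pm1$ with $\alpha_jf(t_j)\ge0$, and put $\beta_j=-(-1)^{t_j}\alpha_j$. Then $\beta_jg(t_j)\ge0$. Picking one time from each run of equal signs shows that $\alpha$ changes sign at most $p-1$ times, and $\beta$ at most $q-1$ times. Since the gaps are odd, $\beta_j\beta_{j+1}=-\alpha_j\alpha_{j+1}$. Exactly one of $\alpha$ and $\beta$ therefore changes sign at each gap. This gives $M-1\le(p-1)+(q-1)=M-2$, a contradiction.

Conversely, suppose that $t_{m+1}-t_m$ is even. Choose signs $\varepsilon_1,\dots,\varepsilon_M$, with $p$ positive and $q$ negative, such that $\varepsilon_m=-\varepsilon_{m+1}$. For $R>1$ and $a\in\mathbb R^M$, put

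$$
\lambda_i(a)=\varepsilon_iR^{a_i},\qquad D(a)=\det\big[\lambda_i(a)^{t_j}\big]_{i,j=1}^M .
$$

Let $a'=(1,\dots,M)$, and obtain $a''$ from $a'$ by exchanging entries $m$ and $m+1$. By the strict rearrangement inequality, the highest power of $R$ in the expansion of $D(a')$ comes from the identity permutation alone. In $D(a'')$ it comes from the transposition $(m\ \ m+1)$ alone. These two terms have opposite signs, because $t_m\equiv t_{m+1}\pmod 2$. For large $R$, continuity therefore gives a point $a$ on the segment from $a'$ to $a''$ with $D(a)=0$.

Along this segment only $\lambda_m$ and $\lambda_{m+1}$ move. They have opposite signs, and their moduli stay in $[R^m,R^{m+1}]$. The numbers $\lambda_i(a)$ are therefore distinct. Take $A=\operatorname{diag}(\lambda_i(a))$, and let $K$ be any single row without zero entries, such as the row of one Gaussian sensor. Then $K$ is modally shaded, but $\det\mathcal O_\Upsilon=D(a)\prod_iK_{1i}=0$. So (ii) fails. $\square$

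## 3 Examples

Throughout this section the kernel is the Gaussian $k(x,y)=e^{-\|x-y\|^2/2\sigma^2}$.

### 3.1 Failure of the printed criterion

Take $\Omega=[-1,1]$, with centers $\pm1$ and one sensor at $0$. Then $K=\kappa\,[\,1\ \ 1\,]$ with $\kappa>0$. This matrix is shaded and has nonzero column sums.

First let

$$
A=\begin{bmatrix}2&1\\1&2\end{bmatrix},
$$

whose eigenvalues are $1$ and $3$. Since $KA=3K$, the matrix $\mathcal O_\Upsilon$ has rank one for every nonempty $\Upsilon$, including $\{0,1\}$. This refutes Proposition 2.1 of [1], and also Proposition 2.3 of [1] with $l=1$. The argument in [1] breaks down in the passage from $\Lambda$ to $P\Lambda P^{-1}$. That step replaces $K$ by $KP$, which need not be shaded.

Next let $A=\operatorname{diag}(1,-1)$ and $\Upsilon=\{0,2\}$. Now $K$ is modally shaded as well. Since $A^2=I$, the rank is again one. Some restriction on the signs or the times is therefore unavoidable.

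### 3.2 Gaussian sensors in general position

The first failure comes from an exceptional sensor location. Suppose that $\Omega\subset\mathbb R^d$ has positive Lebesgue measure and that the centers are distinct. Fix $A$ satisfying the standing assumption, with cyclic index $l$. We claim that $K$ is modally shaded for almost every $(x_1,\dots,x_l)\in\Omega^l$.

Let $u_1,\dots,u_\gamma$ be a basis of an eigenspace, so that $\gamma\le l$. The Gaussian kernel is strictly positive definite [13], so the functions $f_a=\sum_j(u_a)_j\,k(\cdot,c_j)$ are linearly independent on $\mathbb R^d$. Equivalently, the vectors $(f_1(x),\dots,f_\gamma(x))$ span $\mathbb R^\gamma$ as $x$ varies.

It follows that $\det[f_a(x_b)]_{a,b\le\gamma}$ is a real-analytic function of the sensor locations that is not identically zero. Its zero set has measure zero, and outside that set $K$ is injective on the eigenspace. There are finitely many eigenspaces, so the claim follows.

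Thus, for $A$ and $\Upsilon$ as in Proposition 2.1, almost every placement of $l$ Gaussian sensors gives full rank. This attains the lower bound of Proposition 2.2.

## 4 Conclusions

The shadedness criterion of [1] is false as printed. For real nonzero spectra it becomes true once shadedness is tested on eigenvectors, provided that the $M$ times are consecutive or the eigenvalues share a sign. Its proof then needs only Cayley–Hamilton and the telescoping identity (2). The corrected sensor condition is necessary. For mixed signs, the sets of exactly $M$ times that always work are those with odd gaps. We have not classified the sets of more than $M$ times that always work for mixed signs.
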